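# A short proof of the point-local regret bound for adversarial partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartók (2013) bounded the expected regret in locally observable partial-monitoring games by $\widetilde O(\sqrt{N'T})$, where $T$ is the horizon and $N'$ is the largest number of actions that can be optimal at once. We give a short, self-contained proof of this bound, including its explicit constants. Our learner changes its local game on a schedule fixed in advance. The analysis then reduces to one exponential-weights calculation, one Chernoff bound for independent variables, and a telescoping sum. It also removes a factor $\sqrt{\log T}$ and confines the explicit dependence on the number of outcomes to an additive term of order $\log^2 T$.

**Keywords:** partial monitoring, point-local games, exponential weights, regret analysis

## 1. Introduction

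In a partial-monitoring game, a learner repeatedly picks an action against an outcome that it cannot see. The two together determine a loss, which stays hidden, and a symbol, which is shown. A spam filter is an example: it finds out whether a message was spam only if it pays for someone to look. The learner is judged by its *regret*, the amount by which its total loss exceeds that of the best single action.

Piccolboni and Schindelhauer (2001) obtained regret $O(T^{3/4})$ for learnable games, and Cesa-Bianchi et al. (2006) lowered the exponent to $2/3$. Under *local observability* the exponent is $1/2$, as shown by Bartók et al. (2011) for stochastic opponents and by Foster and Rakhlin (2012) for adversarial ones.

Bartók (2013) then replaced the number $N$ of actions by the size $N'$ of the largest *point-local game*. In the notation of Section 2, his Theorem 15 states that the learner can achieve

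$$
\mathbb E[R_T]\le 1+24\frac{V}{\epsilon}\sqrt{mT\Lambda}+\sqrt{\frac6\epsilon}\,(2L_{\max}+4V)\sqrt{N'T\log N'\log T}. \tag{1}
$$

His proof leads to $\Lambda=\log(2T^2m)$, while the statement prints $\Lambda=\log(2T^2/m)$. We obtain the first version for all $T$ and the printed one whenever $m\le T^2$. Some restriction on the printed version is necessary, since it can fail at $m=2T^2$ (Section 4).

The closest later work is by Lattimore and Szepesvári (2019a). They pointed out that the original analysis combines bounds that hold in expectation as if they held with high probability. They also gave another algorithm, RelExp3, with asymptotic regret $O(F\sqrt{N'T\log N})$, where $F$ is the number of symbols. Its leading constant is free of $\epsilon$, but the guarantee is asymptotic and involves $N$, so it does not give (1). The methods of Lattimore and Szepesvári (2019b, 2020) cover more games, with bounds polynomial in $N$.

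We prove (1), and somewhat more, with a simplified form of Bartók's algorithm. The main observation is that the learner does not have to follow the best action as it changes. It is enough to cut time into fixed epochs and to compete, in each epoch, with the action that will be in the lead when that epoch *ends*. No earlier regret bound or concentration inequality is used as a black box.

## 2. Preliminaries

A game consists of a loss matrix $\mathcal L\in[0,1]^{N\times M}$ and a feedback matrix $\mathcal H\in\Sigma^{N\times M}$, with $N\ge2$. The learner knows both matrices and the horizon $T$. The largest loss is $L_{\max}$. The normalization of the losses is implicit in Bartók (2013), whose proof charges at most one unit for a round.

The opponent fixes outcomes $J_1,\dots,J_T$ in advance. In round $t$ the learner plays $I_t$ and sees only $\mathcal H(I_t,J_t)$. Put

$$
L_t^*=\min_i\sum_{s=1}^t\mathcal L(i,J_s),\qquad R_T=\sum_{t=1}^T\mathcal L(I_t,J_t)-L_T^*,
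$$

with $L_0^*=0$. We write $e_t\in\mathbb R^M$ for the basis vector of $J_t$, and $q_t=\frac1t\sum_{s\le t}e_s$ for the outcome frequency, a point of the probability simplex $\Delta_M$.

### 2.1. Properties of a game

We follow the definitions of Bartók (2013). Let $\ell_i^\top$ be row $i$ of $\mathcal L$. The *cell* $\mathcal C_i$ is the set of $q\in\Delta_M$ at which $i$ minimizes $\ell_i^\top q$. The game is assumed non-degenerate: the $\ell_i$ are distinct and all cells have full dimension.

**Definition 1** *Two actions are* neighbors *if their cells meet. A* point-local game *is a maximal set of actions whose cells share a point, and $N'$ is the largest size of such a set.*

**Definition 2** *The game is* locally observable *if for every two neighbors $i,j$ there are functions $v_{i,j},v_{j,i}:\Sigma\to\mathbb R$ such that, for all outcomes $y$,*

$$
\mathcal L(i,y)-\mathcal L(j,y)=v_{i,j}(\mathcal H(i,y))-v_{j,i}(\mathcal H(j,y)). \tag{2}
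$$

We assume this throughout and set $V=\max_{i,j}\|v_{i,j}\|_\infty$, which is Bartók's $V_{\max}$.

The cells are closed and non-empty, and they cover the connected set $\Delta_M$. Hence the graph of neighbors is connected, and $N'\ge2$. We can therefore fix a set $\mathcal M$ of $m\le M$ neighboring pairs $(i,j)$ whose vectors $\ell_i-\ell_j$ form a basis of the span of all loss differences. Let $D$ be the $m\times M$ matrix with these vectors as rows. Its entries have absolute value at most $\min\{1,2V\}$, and $Dq$ determines which cells contain $q$.

**Definition 3** *A number $\epsilon>0$ is* admissible *if, for every $x\in\mathbb R^m$, the set*

$$
P(x)=\{q\in\Delta_M:\|Dq-x\|_\infty<\epsilon/2\}
$$

*is covered by the cells of a single point-local game. We fix one such game and call it $\mathcal G(x)$.*

The constant in (1) is Bartók's $\epsilon_{\mathcal G}$, a radius for which every ball centered in $\Delta_M$ is covered by one point-local game. The balls used in his algorithm and proof are the parallelotopes $\{q':\|D(q'-q)\|_\infty\le\epsilon_{\mathcal G}\}$. A non-empty $P(x)$ lies in the ball of radius $\epsilon$ around any of its points, so $\epsilon_{\mathcal G}$ is admissible. For completeness we check existence by the usual Lebesgue-number argument.

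**Lemma 4** *An admissible $\epsilon$ exists.*

**Proof** Let $A$ be a set of actions whose cells have no common point. The continuous function $\max_{i,j\in A}\|D(q^i-q^j)\|_\infty$ of $(q^i)_{i\in A}$ has no zero on the compact set $\prod_{i\in A}\mathcal C_i$, so its minimum is positive. Take $\epsilon$ below these finitely many minima. Then the cells that meet any given $P(x)$ share a point, so their actions lie in one point-local game. ■

From now on $\epsilon$ is any admissible number with

$$
\epsilon\le\min\{2,4V\}. \tag{3}
$$

A larger value would give $P(0)=\Delta_M$. In that case one point-local game covers the simplex, there is nothing to locate, and Theorem 5 alone gives regret $4V\sqrt{N'T\log N'}$.

## 3. Algorithm

As in Bartók (2013), a few exploratory rounds select a point-local game, and a variant of Exp3 (Auer et al., 2002b) plays inside it. Both parts of the analysis use the inequality

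$$
e^z\le1+z+z^2\qquad(z\le1). \tag{4}
$$

### 3.1. Playing in point-local games

Our estimate comes from the pairwise one of Foster and Rakhlin (2012) and Bartók (2013). We average out the second random action and add $V$ to every $v_{i,j}$, which preserves (2). The shift bounds the estimate on one side. As is known for bandits (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1), this makes uniform exploration unnecessary.

> **Algorithm 1: CenteredExp3**
>
> **Input:** a point-local game $A$ and a horizon $n$.
>
> Set $\eta=\frac1{2V}\sqrt{\frac{\log N'}{nN'}}$ and $w_j=1$ for $j\in A$. In each round:
>
> 1. Draw $I$ with probabilities $p_j=w_j/\sum_k w_k$, play it, and receive the symbol $\sigma$.
> 2. Set $r_j=V+v_{I,j}(\sigma)$ for $j\ne I$, and $r_I=-\frac1{p_I}\sum_{j\ne I}p_jr_j$.
> 3. Multiply each $w_j$ by $e^{\eta r_j}$.

**Theorem 5** *On any fixed sequence of at most $n$ outcomes, the expected total loss of* CenteredExp3 *exceeds that of any $i\in A$ by at most $4V\sqrt{nN'\log N'}$.*

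**Proof** Consider a round with outcome $y$, and condition on the past. Separating the cases $I\ne i$ and $I=i$, and using (2), we get

$$
\begin{aligned}
\mathbb E[r_i]&=\sum_{j\ne i}p_j\big(V+v_{j,i}(\mathcal H(j,y))\big)-\sum_{j\ne i}p_j\big(V+v_{i,j}(\mathcal H(i,y))\big)\\
&=\sum_jp_j\mathcal L(j,y)-\mathcal L(i,y).
\end{aligned}
$$

The quantity to be bounded is therefore $\mathbb E[\log w_i]/\eta$, where $w_i$ is the final weight.

By construction $\sum_jp_jr_j=0$ and $\eta r_j\le2\eta V\le1$ for every $j$. Since $0\le r_j\le 2V$ for $j\ne I$,

$$
\sum_jp_jr_j^2\le4V^2\Big(1-p_I+\frac{(1-p_I)^2}{p_I}\Big)\le\frac{4V^2}{p_I}.
$$

By (4), a round increases $\log\sum_jw_j$ by $\log\sum_jp_je^{\eta r_j}\le4\eta^2V^2/p_I$. As $\mathbb E[1/p_I]=|A|\le N'$, the final weights satisfy

$$
\mathbb E[\log w_i]\le\mathbb E\Big[\log\sum_jw_j\Big]\le\log N'+4\eta^2V^2N'n=2\log N'.
$$

Dividing by $\eta$ proves the claim. ■

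### 3.2. Playing in general games

Partition the rounds into *epochs*, working backwards from $T$. The epoch that ends in round $b$ has length $n=\lceil\epsilon b/6\rceil\le b$ and begins in round $a=b-n+1$. Thus

$$
b-a<\epsilon b/6\le n. \tag{5}
$$

We keep Bartók's exploratory estimates, but use the decreasing exploration rate of the $\varepsilon$-greedy rule of Auer et al. (2002a):

$$
\gamma_t=\min\{1,B/t\},\qquad B=\frac{144\,mV^2\log(2T)}{\epsilon^2}.
$$

Note that $B\ge m$ by (3).

> **Algorithm 2: EpochExp3**
>
> Set $X=0\in\mathbb R^m$. For $t=1,\dots,T$, with $[a,b]$ the epoch containing $t$:
>
> 1. With probability $\gamma_t$, *explore*: draw $(i,j)\in\mathcal M$ uniformly, play $i$ or $j$ with equal probability, and receive $\sigma$. To coordinate $(i,j)$ of $X$ add $2m\,v_{i,j}(\sigma)/\gamma_t$ if $i$ was played, and $-2m\,v_{j,i}(\sigma)/\gamma_t$ if $j$ was played.
> 2. If $t=a$, start a fresh copy of CenteredExp3 on $\mathcal G(X/b)$ with horizon $b-a+1$.
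> 3. If this round was not used for exploration, let the current copy play it.

The random choices in step 1 are independent across rounds and independent of the randomness used by CenteredExp3. Let $X_t$ be the value of $X$ after round $t$. Its increments are independent, and (2) gives $\mathbb E[X_t-X_{t-1}]=De_t$.

The next lemma says that the game chosen at the start of an epoch usually contains an action that leads at its end.

**Lemma 6** *Let $[a,b]$ be an epoch with $b>B$. With probability at least $1-m/T$, some $i\in\mathcal G(X_a/b)$ has $q_b\in\mathcal C_i$.*

**Proof** By Definition 3 it suffices to show that $\|X_a/b-Dq_b\|_\infty<\epsilon/2$. By (5),

$$
\big\|\mathbb E[X_a]/b-Dq_b\big\|_\infty=\frac1b\Big\|\sum_{t=a+1}^bDe_t\Big\|_\infty\le\frac{b-a}b<\frac\epsilon6 .
$$

So it is enough that every coordinate of $X_a/b$ be within $\epsilon/3$ of its mean.

Fix a coordinate and a sign. For $t\le a$, let $Y_t$ be that coordinate of $\pm(X_t-X_{t-1})/b$. It is non-zero with probability at most $\gamma_t/m$, and $|Y_t|\le2mV/(b\gamma_t)$. Put $\lambda=6\log(2T)/\epsilon$. Since $b\gamma_t\ge B$,

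$$
\lambda|Y_t|\le\frac{2\lambda mV}{B}=\frac{\epsilon}{12V}\le1,
\qquad
\lambda^2\,\mathbb E[Y_t^2]\le\frac{4\lambda^2mV^2}{bB}=\frac{\log(2T)}b .
$$

By (4) and $1+z\le e^z$,

$$
\mathbb E\big[e^{\lambda(Y_t-\mathbb EY_t)}\big]\le e^{\lambda^2\mathbb E[Y_t^2]}\le(2T)^{1/b}.
$$

Independence and Markov's inequality now give

$$
\mathbb P\Big(\sum_{t\le a}(Y_t-\mathbb EY_t)>\frac\epsilon3\Big)\le2T\,e^{-\lambda\epsilon/3}=\frac1{2T}.
$$

A union bound over the $2m$ choices of coordinate and sign finishes the proof. ■

We can now bound the regret.

**Theorem 7** *For every outcome sequence,* EpochExp3 *satisfies*

$$
\mathbb E[R_T]\le\min\Big\{24\frac V\epsilon\sqrt{mT\log(2T)},\ B(2+\log T)\Big\}+8V\sqrt{\frac6\epsilon}\sqrt{N'T\log N'}.
$$

**Proof** The first entry of the minimum equals $2\sqrt{BT}$. Since $R_T\le T$, we may assume $T>B$. The regret is the sum, over the epochs, of

$$
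R_{a,b}=\sum_{t=a}^b\mathcal L(I_t,J_t)-(L_b^*-L_{a-1}^*),
$$

and always $R_{a,b}\le n$. If $q_b\in\mathcal C_i$, then action $i$ has lost exactly $L_b^*$ by round $b$ and at least $L_{a-1}^*$ by round $a-1$. Hence

$$
R_{a,b}\le\sum_{t=a}^b\big(\mathcal L(I_t,J_t)-\mathcal L(i,J_t)\big). \tag{6}
$$

This is the "be the leader" argument of Hannan (1957) and Kalai and Vempala (2005).

Suppose $b>B$, and condition on the random choices of step 1 in all rounds. This fixes $\mathcal G(X_a/b)$ and the outcomes that the epoch's copy of CenteredExp3 faces, and it does not affect that copy's own randomness. If the action $i$ of Lemma 6 exists, use it in (6). Each exploratory round then contributes at most $1$, and Theorem 5 bounds the remaining rounds. If there is no such action, use $R_{a,b}\le n$. Taking expectations,

$$
\mathbb E[R_{a,b}]\le\sum_{t=a}^b\gamma_t+\frac{mn}T+4V\sqrt{nN'\log N'}. \tag{7}
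$$

This also holds when $b\le B$, because the first term then equals $n$.

It remains to sum (7) over the epochs. Since $m\le B$, the first two terms add up to at most

$$
\int_0^T\min\{1,B/s\}\,ds+m\le B\big(2+\log(T/B)\big)\le\min\big\{2\sqrt{BT},\ B(2+\log T)\big\},
$$

where we used $2+\log z\le2\sqrt z$ and $B\ge1$. For the last term, (5) gives $\sqrt n\le\sqrt{6/\epsilon}\;n/\sqrt b$, and so

$$
\sum_{\text{epochs}}\sqrt n\le\sqrt{\frac6\epsilon}\sum_{t=1}^T\frac1{\sqrt t}\le2\sqrt{\frac{6T}\epsilon}. \qquad ■
$$

**Corollary 8** EpochExp3 *satisfies* (1) *with $\Lambda=\log(2T^2m)$. If $m\le T^2$, it also satisfies* (1) *with $\Lambda=\log(2T^2/m)$.*

**Proof** In both cases $\Lambda\ge\log2$. By (3), the middle term of (1) is at least $6\sqrt{mT\Lambda}$. If this is at least $T$, there is nothing to prove. Otherwise $T>36m\Lambda>24m$. This gives $\Lambda\ge\log(2T)$, and then $T>36\log48>e^4$, so that $8\le4\sqrt{\log T}$. The two terms of Theorem 7 are therefore at most the last two terms of (1). ■

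## 4. Discussion

The fixed schedule accounts for most of the simplification. Bartók's GlobalExp3 reconstructs $q_t$ in every round with a pseudo-inverse, and decides when to switch games by testing parallelotopes of two widths. Its analysis must bound the path length of $(q_t)$, count the switches, and combine local regrets over random intervals. None of these steps is needed here. The local bounds are combined by (6), and they are used only in expectation on fixed outcome sequences, so the objection of Lattimore and Szepesvári (2019a) does not apply. We make no claim about GlobalExp3 itself.

RelExp3 keeps one set of weights over all actions and estimates losses relative to a moving anchor action. The variances of its estimates depend on the weights, which in turn depend on the earlier estimates. In our proof the choice of local game does not depend on the weights at all, which is why a Chernoff bound for independent variables suffices. The price is the factor $\epsilon^{-1/2}$ in the leading term, which (1) also has and RelExp3 asymptotically avoids.

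Bartók conjectured that the dependence on the number of outcomes can be removed. RelExp3 removes it asymptotically. Theorem 7 gives a finite-time counterpart, in which $m$ appears only in an additive term $O(mV^2\epsilon^{-2}\log^2T)$.

A term linear in $m$ cannot be avoided. To see this, take actions $0,1,\dots,M$ and bandit feedback $\mathcal H=\mathcal L$, where

$$
\mathcal L(0,y)=1/3,\qquad \mathcal L(i,y)=\mathbb I\{i\ne y\}\quad(i\ge1).
$$

For $i\ge1$, the cell $\mathcal C_i$ consists of the $q$ whose $i$th coordinate is at least $2/3$, and these cells are disjoint. Thus $N'=2$, $m=M$ and $Dq=q-\frac23\mathbf 1$, and we may take $V=1$ and $\epsilon=\epsilon_{\mathcal G}=1/7$.

Let the opponent repeat one uniformly random outcome $y$. The feedback does not depend on $y$ until action $y$ is played. If $T\le M/2$, any learner therefore misses that action with probability at least $1/2$, and its expected regret is at least $T/6$ for some $y$. At $M=2T$ this equals $m/12$, while the last term of Theorem 7 is only $O(\sqrt m)$. At $M=2T^2$ the printed form of (1) would give $O(\sqrt{T\log T})$, so it fails for large $T$.

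## References

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002a.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002b.

Gábor Bartók. A near-optimal algorithm for finite partial-monitoring games against adversarial opponents. In *COLT*, JMLR W&CP 30, 2013.

Gábor Bartók, Dávid Pál, and Csaba Szepesvári. Minimax regret of finite partial-monitoring games in stochastic environments. In *COLT*, pages 133–154, 2011.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 31(3):562–580, 2006.

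Dean P. Foster and Alexander Rakhlin. No internal regret via neighborhood watch. In *AISTATS*, pages 382–390, 2012.

James Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, pages 97–139, 1957.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

Tor Lattimore and Csaba Szepesvári. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*, 2019a. arXiv:1805.09247.

Tor Lattimore and Csaba Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019b. arXiv:1902.00470.

Tor Lattimore and Csaba Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020. arXiv:1907.05772.

Antonio Piccolboni and Christian Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In *COLT/EuroCOLT*, pages 208–223, 2001.
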